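\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Law}{\mathscr L}
\newcommand{\one}{\mathbf 1}
\renewcommand{\epsilon}{\varepsilon}

\title{Instability and sharp cost bounds in dynamic reinsurance}
\author{Claude}
\date{Autonomous unpublished manuscript}

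\begin{document}
\maketitle

\begin{abstract}
Acciaio, Garc\'ia Flores, Marini and Pammer showed that a Bass martingale reaches a prescribed terminal law with minimal ceded risk, provided that this law is a monotone $1$-Lipschitz image of the law without reinsurance. The cost is then the squared Wasserstein distance. We show that this result does not extend, even approximately, to nearby reachable targets. In the Cram\'er--Lundberg model with exponential claims, we construct targets with Lipschitz constant arbitrarily close to $1$ for which every strategy cedes almost the largest possible risk. Letting the horizon vary, we obtain the exact range of the cost as a function of the Wasserstein distance, up to closure. For positive continuous claim densities with finite variance and a regular heavy tail, we prove that the minimal cost is discontinuous at every non-trivial target covered by the Bass construction. For regular tails of exponential type, the same holds if the target has a critical exponential moment.
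\end{abstract}

\section{Introduction}

Reinsurance allows an insurer to reshape the distribution of its losses by passing on a part of each claim. When the contract can be revised over time, choosing it is a stochastic control problem; see \cite{ABT,Sch} for surveys. Since solvency rules refer to the distribution of the surplus at a given date, it is natural to impose that distribution as a constraint, as was done for Gaussian targets in \cite{CES}.

Acciaio, Garc\'ia Flores, Marini and Pammer \cite{AGMP} study such a constraint for claim processes with jumps. Write $\mu$ for the centered terminal law without reinsurance, $\nu$ for a centered target, and $V(\nu)$ for the least expected sum of squared ceded amounts with which $\nu$ can be reached. They prove that $V(\nu)=\Wcal_2^2(\mu,\nu)$ whenever $\nu$ is the image of $\mu$ under a non-decreasing $1$-Lipschitz map. Their optimizer is a version of the Bass martingale \cite{Bass,BBHK}. They then treat moment and risk constraints by optimizing over this class of targets.

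In this paper, we ask how far the Lipschitz hypothesis can be relaxed. One would expect a reachable target that nearly satisfies it to cost nearly $\Wcal_2^2(\mu,\nu)$, because one-dimensional martingale transport is stable under perturbation of the marginals \cite{BP,Wie}. In fact, every martingale coupling on the line can be approximated along any convergent sequence of marginals in convex order \cite{BJMP1}. Stability is also known for stretched Brownian motion \cite{BJMP2} and, under regularity assumptions, for $q$-Bass martingales \cite{AM}. The counterexample of Br\"uckerhoff and Juillet \cite{BJ} needs two dimensions. We show that the reinsurance problem is unstable on the line.

Our first result, Theorem~\ref{thm:threshold}, concerns the Cram\'er--Lundberg model with exponential claims, which is used in all numerical examples of \cite{AGMP}. No strategy reaching $\nu$ can cost more than $\Var(\mu)-\Var(\nu)$. We construct reachable targets for which even the best strategy asymptotically pays this maximal price. Their Lipschitz constants tend to $1$, and they converge in total variation and in $\Wcal_2$ to a target covered by \cite{AGMP}. With intensity, mean claim and horizon all equal to $1$, for instance, the cost can jump from less than $0.00011$ to $0.02$, and the ratio can be made arbitrarily large. We also show in Theorem~\ref{thm:region} that, in units where $\Var(\mu)=1$, the elementary bounds
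\[
 \Wcal_2^2(\mu,\nu)\le V(\nu)\le 2\Wcal_2(\mu,\nu)-\Wcal_2^2(\mu,\nu)
\]
describe exactly the closure of the possible pairs of distance and cost, as the horizon varies.

Our second result, Theorem~\ref{thm:main}, shows that instability is not confined to special targets. Suppose that the claims have finite variance and a positive continuous density with a regular heavy tail, such as a Pareto (Lomax) or lognormal density. Then $V$ is discontinuous at \emph{every} target covered by \cite{AGMP}, except those of no reinsurance and full reinsurance. For regular tails with exponential rate $\gamma>0$, we prove this for targets whose loss has an exponential moment of order $\gamma$. These include all non-trivial quota-share and stop-loss targets.

In both results, a rare large loss is given nearly or exactly the greatest probability that the claim process allows. To match it, a strategy has to take its risk early, even on typical paths. The idea of taking risk as early as possible comes from Root's embedding and its optimality \cite{Root,Rost}, and the stopping times of Section~\ref{sec:threshold} are hitting times of barriers of Root type. The Brownian analogue of reachability is Skorokhod embedding in bounded time \cite{AHS,BZZ}. General frameworks for transport under constraints on the semimartingale characteristics are developed in \cite{TT,HL}. These works address feasibility, existence and duality. We are not aware of an earlier lower bound on $V$ beyond $\Wcal_2^2$.

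\paragraph{Notations.}
\begin{itemize}
\item $\Law(Z)$ is the law of a random variable $Z$, and $\|Z\|$ is its $L^2$-norm.
\item $Q_\nu$ is the quantile function of $\nu$, and $\Wcal_2$ is the quadratic Wasserstein distance.
\item For a measure $\Pi$ on $(0,\infty)$, we set $\overline\Pi(x):=\Pi((x,\infty))$.
\end{itemize}

\section{Background on dynamic reinsurance and the Bass construction}

This section recalls the setting and the theorem of \cite{AGMP}. Fix a horizon $T>0$. The cumulative claims form a subordinator $S$ without drift, whose L\'evy measure $\Pi\neq0$ satisfies
\[
 c:=\int x\,\Pi(dx)<\infty,\qquad \sigma^2:=\int x^2\,\Pi(dx)<\infty .
\]
Let $(\Fcal_t)$ be its augmented natural filtration and $\tilde J$ its compensated jump measure. We work with centered losses, which differ from the surplus in \cite{AGMP} by a sign and a deterministic shift. The loss without reinsurance is $X_t:=S_t-ct$, and we put $\mu_t:=\Law(X_t)$ and $\mu:=\mu_T$.

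In \cite[Definition 3.2]{AGMP}, the retained claims form an adapted pure-jump process $S^R$ with $0\le\Delta S^R\le\Delta S$. The loss after reinsurance is $S^R$ minus its compensator. Every square-integrable $(\Fcal_t)$-martingale starting at $0$ is an integral against $\tilde J$ \cite[Theorem III.4.34]{JS}, so this can be restated as follows.

\begin{definition}[Admissible strategy]
An admissible strategy is a square-integrable martingale $Y$ on $[0,T]$ with $Y_0=0$ and $0\le\Delta Y\le\Delta S$. Equivalently,
\[
 Y_t=\int_0^t\!\!\int r(u,x)\,\tilde J(du,dx)
\]
for a predictable retention $r$ with $0\le r(u,x)\le x$. Its cost is
\[
 C(Y):=\EE\sum_{t\le T}|\Delta S_t-\Delta Y_t|^2=\EE\int_0^T\!\!\int (x-r(t,x))^2\,\Pi(dx)\,dt=\|X_T-Y_T\|^2 .
\]
\end{definition}

Every admissible strategy satisfies
\begin{equation}\label{eq:speed}
 -c(u-t)\le Y_u-Y_t\le S_u-S_t,\qquad 0\le t\le u\le T .
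\end{equation}
We call $\nu$ \emph{reachable}, and write $\nu\in\Rcal$, if $Y_T\sim\nu$ for some admissible $Y$. The prescribed-law problem is
\[
 V(\nu):=\inf\{C(Y): Y\text{ admissible},\ Y_T\sim\nu\},\qquad \nu\in\Rcal .
\]
Let $\Acal_\ell$ be the set of centered laws $\Law(F(S_T))$ with $F$ non-decreasing and $\ell$-Lipschitz, and let $\Acal:=\Acal_1$. A centered law $\nu$ belongs to $\Acal_\ell$ if and only if
\begin{equation}\label{eq:quantile}
 Q_\nu(v)-Q_\nu(u)\le \ell\,\big(Q_\mu(v)-Q_\mu(u)\big),\qquad 0<u<v<1 .
\end{equation}

\begin{theorem}[{\cite[Theorem 3.4]{AGMP}}]\label{thm:bass}
Let $\nu=\Law(F(S_T))\in\Acal$, with $F$ non-decreasing and $1$-Lipschitz. Then the Bass strategy
\[
 \hat Y_t:=F_t(S_t),\qquad F_t(y):=\EE[F(y+S_{T-t})],
\]
is admissible, and $V(\nu)=C(\hat Y)=\Wcal_2^2(\mu,\nu)$.
\end{theorem}

For arbitrary reachable targets, the following bounds are immediate.

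\begin{proposition}\label{prop:bounds}
Let $Y$ be admissible with $Y_T\sim\nu$, and let $W:=\Wcal_2(\mu,\nu)$. Then
\begin{equation}\label{eq:bounds}
 W^2\le V(\nu)\le C(Y)\le\Var(\mu)-\Var(\nu)\le 2\sigma\sqrt T\,W-W^2 .
\end{equation}
\end{proposition}

\begin{proof}
The first inequality holds because each strategy reaching $\nu$ gives a coupling of $\mu$ and $\nu$. The third follows from $(x-r)^2\le x^2-r^2$ for $0\le r\le x$. In particular $W\le\sigma\sqrt T$. The triangle inequality gives $\sqrt{\Var(\nu)}\ge\sigma\sqrt T-W\ge0$, and squaring yields the last bound.
\end{proof}

\section{The prescribed-law problem beyond the Lipschitz condition}\label{sec:threshold}

Throughout this section, $\Pi(dx)=e^{-x}dx$, so that $c=1$ and $\sigma^2=2$. After a change of the units of time and money, this covers every Cram\'er--Lundberg model with exponential claims.

\subsection{A threshold for the Lipschitz constant}

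\begin{theorem}\label{thm:threshold}
Let $\Pi(dx)=e^{-x}dx$ and $0<s<T$. Then $\mu_s\in\Acal$ and
\begin{equation}\label{eq:cheap}
 V(\mu_s)=\Wcal_2^2(\mu,\mu_s)\le 2(T-s)-2s\log\frac Ts\le\frac{(T-s)^2}{s}.
\end{equation}
On the other hand, there are $\ell_n\to1$ and $\nu_n\in\Rcal\cap\Acal_{\ell_n}$ such that $\nu_n\to\mu_s$ in total variation and in $\Wcal_2$, and
\[
 \lim_{n\to\infty}V(\nu_n)=\Var(\mu)-\Var(\mu_s)=2(T-s).
\]
\end{theorem}

Letting $s\uparrow T$, we see that for any $\ell>1$ and $p>1$, no estimate $V(\nu)\le \mathrm{const}\cdot\Wcal_2^p(\mu,\nu)$ holds on $\Rcal\cap\Acal_\ell$. Thus the best exponent drops from $2$ to $1$ as soon as $\ell$ exceeds $1$. When the horizon is allowed to vary, every value permitted by \eqref{eq:bounds} is approached.

\begin{theorem}\label{thm:region}
Let $\Pi(dx)=e^{-x}dx$. As $T$ ranges over $(0,\infty)$ and $\nu$ over the corresponding reachable laws, the set of pairs
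\[
 \Big(\frac{\Wcal_2(\mu,\nu)}{\sqrt{\Var(\mu)}},\ \frac{V(\nu)}{\Var(\mu)}\Big)
\]
has closure $\{(w,v):0\le w\le1,\ w^2\le v\le 2w-w^2\}$.
\end{theorem}

\subsection{Targets that force full retention}

Fix $0<s<T$ and $a\in[0,1]$. For $n\ge2$, set
\[
 \tau_n:=\inf\{t\ge s: S_t\le\sqrt n+n(t-s)\}\wedge T,\qquad
 Z^n_t:=X_{t\wedge\tau_n}+a(X_t-X_{t\wedge\tau_n}).
\]
This admissible strategy starts a quota-share treaty at time $s$, unless the claims so far are exceptionally large, in which case it waits. Let $\nu^a_n:=\Law(Z^n_T)$ and $\nu^a:=\Law(X_s+a(X_T-X_s))$.

\begin{proposition}\label{prop:force}
We have $\nu_n^a\to\nu^a$ in total variation and in $\Wcal_2$, and $V(\nu^a_n)\to2(T-s)(1-a)^2$.
\end{proposition}

\begin{proof}
Since $\PP(\tau_n\ne s)=\PP(S_s>\sqrt n)\to0$ and $\|X_{\tau_n}-X_s\|^2=2\EE[\tau_n-s]\to0$, the laws converge as stated. Moreover, $C(Z^n)=2(1-a)^2\EE[T-\tau_n]$ has the claimed limit. It remains to bound the cost of all other strategies from below.

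Put $\theta:=1-1/n$, $e_\theta(x):=e^{\theta x}-1-\theta x$ and $\psi:=\int e_\theta\,d\Pi=\theta(n-1)\ge n-2$. For an admissible $Y$ with retention $r$, It\^o's formula applied to $e^{\theta Y_t+\psi(T-t)}$ gives
\begin{equation}\label{eq:deficit}
 e^{\psi T}-\EE[e^{\theta Y_T}]
 =\EE\int_0^T e^{\theta Y_t+\psi(T-t)}\int\big(e_\theta(x)-e_\theta(r(t,x))\big)\,\Pi(dx)\,dt .
\end{equation}
All terms are integrable, because $e^{\theta Y_t}\le e^{\theta S_T}\in L^1$.

We first bound the left-hand side for $Z^n$. On $\{\tau_n<T\}$ we have $X_{\tau_n}\le\sqrt n+(n-1)(\tau_n-s)$, and hence $\theta X_{\tau_n}\le\sqrt n+\psi(\tau_n-s)$. On $\{\tau_n=T\}$ we have $Z^n_T=X_T$. Optional stopping of the martingale $e^{\theta X_t+\psi(T-t)}$ therefore yields
\[
 e^{\psi T}-\EE[e^{\theta Z^n_T}]\le\EE\big[e^{\theta X_{\tau_n}+\psi(T-\tau_n)};\,\tau_n<T\big]\le e^{\sqrt n+\psi(T-s)} .
\]

Now let $Y^n$ be any admissible strategy with $Y^n_T\sim\nu_n^a$, and let $r_n$ be its retention. It has the same exponential moment as $Z^n$. In \eqref{eq:deficit}, we use $e^{\theta Y^n_t}\ge e^{-T}$ and $e_\theta(x)-e_\theta(r)\ge\theta^2(x^2-r^2)/2\ge(x^2-r^2)/8$. For every $s'<s$, this gives
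\[
 \EE\int_0^{s'}\!\!\int\big(x^2-r_n(t,x)^2\big)\,\Pi(dx)\,dt\le 8\,e^{T+\sqrt n-\psi(s-s')}\longrightarrow0 .
\]
The same integral over $[s',s]$ is at most $2(s-s')$. Hence $\|Y^n_s\|^2\to2s$. Since $\|Y^n_T\|^2\to2s+2a^2(T-s)$, we get $\|Y^n_T-Y^n_s\|^2\to2a^2(T-s)$. By orthogonality of martingale increments,
\[
 C(Y^n)\ge\big(\|X_T-X_s\|-\|Y^n_T-Y^n_s\|\big)^2\longrightarrow2(T-s)(1-a)^2 .\qedhere
\]
\end{proof}

\subsection{The Lipschitz constant of the targets}

We now take $a=0$, so that $\nu^0=\mu_s$ and $\nu_n^0=\Law(X_{\tau_n})$. The first part of the next proof follows the method of Saunders and Moran \cite{SM} for comparing the quantiles of gamma laws.

\begin{proposition}\label{prop:lip}
We have $\mu_s\in\Acal$. If $\vartheta:=\max\{s^{1/2}n^{-1/4},n^{-1/2}\}<1$, then $\nu_n^0\in\Acal_{\ell_n}$ with $\ell_n:=(1-\vartheta)^{-2}$.
\end{proposition}

\begin{proof}
Let $N_t$ be the number of claims up to time $t$. Let $N'_x$ be the number of partial sums of the sequence of claim sizes that lie in $(0,x]$. Then $N$ and $N'$ are independent Poisson processes of rate one, and $S_t\le x$ if and only if $N_t\le N'_x$. Thus $H(t,x):=\PP(S_t\le x)$ satisfies
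\[
 \partial_xH=\PP(N_t=N'_x+1),\qquad \partial_tH=-\PP(N_t=N'_x),\qquad t,x>0 .
\]
In particular $\partial_xH\le1-H$. The hazard rate of $S_T$ is therefore at most one, which means that
\begin{equation}\label{eq:hazard}
 Q_\mu(v)-Q_\mu(u)\ge\log\frac{1-u}{1-v},\qquad e^{-T}<u<v<1 .
\end{equation}

For $u>e^{-s}$ and $t\ge s$, the $u$-quantile $q_t(u)$ of $S_t$ is positive and solves $\partial_tq_t=b(t,q_t)$, where
\[
 b(t,x)=-\frac{\partial_tH}{\partial_xH}=\frac1t\,\frac{\sum_{k\ge0}(k+1)\,\omega_k}{\sum_{k\ge0}\omega_k},\qquad \omega_k:=\frac{(tx)^k}{k!\,(k+1)!}.
\]
The normalized weights increase with $x$ in the likelihood ratio order, so $b$ is increasing in $x$. Hence $q_t(v)-q_t(u)$ increases with $t$ for $e^{-s}<u<v$. As $q_s$ is continuous and vanishes on $(0,e^{-s}]$, condition \eqref{eq:quantile} holds for $\mu_s$ with $\ell=1$.

We turn to $\nu_n^0$. For $x\ge x_n:=\sqrt n$, define
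\[
 t(x):=\Big(s+\frac{x-x_n}{n}\Big)\wedge T,\qquad D_x:=N_{t(x)}-N'_x,\qquad \zeta:=\inf\{x\ge x_n:D_x\le0\}.
\]
Thus $\zeta$ is the first $x\ge x_n$ with $S_{t(x)}\le x$. On $\{S_s\le x_n\}$, we have $\zeta=x_n$ and $X_{\tau_n}=X_s\le x_n-s$. On $\{S_s>x_n\}$, we have $\tau_n=t(\zeta)$ and $S_{\tau_n}=\zeta$, so that $X_{\tau_n}=\zeta-t(\zeta)>x_n-s$. The map $x\mapsto x-t(x)$ is increasing and $1$-Lipschitz. We claim that the hazard rate of $\zeta$ on $(x_n,\infty)$ is at least $(1-\vartheta)^2$.

The process $D$ jumps up at rate $\alpha:=t'(x)\le\vartheta^2$ and down at rate one. Hence $p_k(x):=\PP(D_x=k,\zeta>x)$ satisfies
\[
 p_k'=\alpha p_{k-1}+p_{k+1}-(1+\alpha)p_k\quad(k\ge1),\qquad p_0=0,
\]
and $p_1$ is the density of $\zeta$ on $(x_n,\infty)$. The initial values are
\[
 p_k(x_n)=e^{-s-x_n}(s/x_n)^{k/2}I_k(2\sqrt{sx_n}),\qquad k\ge1 .
\]
The modified Bessel functions satisfy $I_{k+1}\le I_k$ on $(0,\infty)$ \cite[\S10.37]{DLMF}, so $p_{k+1}(x_n)\le\vartheta p_k(x_n)$. Set $d_k:=\frac{k+1}{k}\vartheta p_k-p_{k+1}$ for $k\ge1$, and $d_0:=0$. Substitution gives
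\[
 d_k'=\alpha\Big(1-\frac1{k^2}\Big)d_{k-1}+d_{k+1}-\Big(1+\alpha+\frac{\vartheta}{k(k+1)}\Big)d_k+\frac{\vartheta^2-\alpha}{k^2}\,p_k,\qquad k\ge1 .
\]
This is a linear equation for a summable sequence, with bounded coefficients. Its off-diagonal coefficients, source term and initial value are non-negative, so $d_k\ge0$ for all $x\ge x_n$. It follows that $p_k\le k\vartheta^{k-1}p_1$. Summing over $k$ gives $\PP(\zeta>x)\le(1-\vartheta)^{-2}p_1(x)$, which is the claim.

Let $u_n:=\PP(S_s\le x_n)>e^{-T}$. On $(0,u_n]$, the quantile functions of $\nu_n^0$ and $\mu_s$ agree. For $u_n\le u<v<1$, the claim and \eqref{eq:hazard} give
\[
 Q_{\nu^0_n}(v)-Q_{\nu^0_n}(u)\le\ell_n\log\frac{1-u}{1-v}\le\ell_n\big(Q_\mu(v)-Q_\mu(u)\big).
\]
Together, these two facts prove \eqref{eq:quantile} with $\ell=\ell_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Take $\nu_n:=\nu_n^0$ for large $n$. By Theorem~\ref{thm:bass} and Propositions~\ref{prop:force} and~\ref{prop:lip}, only the inequalities in \eqref{eq:cheap} remain. Consider the retention $r(t,x)=(x-d)_+$ with $d=\log(T/s)$. Its non-zero retained claims are standard exponential and arrive at rate $s/T$, so it reaches $\mu_s$. Its cost is
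\[
 T\int(x\wedge d)^2e^{-x}dx=2(T-s)-2s\log(T/s).
\]
The last bound follows from $\log(1+u)\ge u-u^2/2$ for $u\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
One inclusion is Proposition~\ref{prop:bounds}. For the other, fix $w\in(0,1)$ and $\rho\in(0,(1-w)^2]$. Define $a\in[0,1]$ by $\rho+(1-\rho)a^2=(1-w)^2$, and take $s=\rho T$. By Proposition~\ref{prop:force}, the closure contains
\[
 \big(\Wcal_2(\mu,\nu^a)/\sqrt{2T},\ (1-\rho)(1-a)^2\big)
\]
for every $T$. After division by $\sqrt{2T}$, the laws $\mu$ and $\nu^a$ converge as $T\to\infty$ to centered normal laws with standard deviations $1$ and $1-w$. The second moments are constant, so the convergence holds in $\Wcal_2$ and the first coordinate tends to $w$. The second coordinate is continuous in $\rho$. It tends to $w^2$ as $\rho\downarrow0$, and it equals $2w-w^2$ at $\rho=(1-w)^2$.
\end{proof}

\begin{remark}[Contractual restrictions]
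The strategies $Z^n$ are proportional treaties, and under the retention $(x-d)_+$ both parties' payments are non-decreasing in the claim. The jump in cost in Theorem~\ref{thm:threshold} therefore persists if the usual no-sabotage condition is imposed on each claim.
\end{remark}

\section{Instability of the optimal reinsurance strategies}\label{sec:general}

We now consider general targets in $\Acal$ and a wider class of claim processes.

\begin{assumption}\label{ass}
The measure $\Pi$ has a continuous, strictly positive density $m$ on $(0,\infty)$. For large arguments, $m$ is continuously differentiable with $m'<0$. For some $\gamma\ge0$,
\[
 \lim_{z\to\infty}\frac{m'(z-y)}{m'(z)}=e^{\gamma y}\qquad\text{locally uniformly in }y\in\RR .
\]
\end{assumption}

The assumption holds with $\gamma=0$ for Lomax claims with finite variance, lognormal claims, and Weibull claims with shape parameter below one. It holds with $\gamma>0$ for exponential, gamma and inverse Gaussian claims, and for the Gamma process.

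\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\nu\in\Acal$ satisfy $\int e^{\gamma y}\,\nu(dy)<\infty$, which is automatic if $\gamma=0$. Then $V:(\Rcal,\Wcal_2)\to\RR$ is continuous at $\nu$ if and only if $\nu\in\{\delta_0,\mu\}$.

More precisely, let $\nu\notin\{\delta_0,\mu\}$ and let $\hat Y$ be its Bass strategy. Then there are $\epsilon>0$ and compactly supported laws $\nu_n\in\Rcal$ with $\Wcal_2(\nu_n,\nu)\to0$ such that, for all $n$,
\[
 V(\nu_n)\ge V(\nu)+\epsilon,
\]
and every admissible $U$ with $U_T\sim\nu_n$ satisfies $\|U_T-\hat Y_T\|\ge\epsilon$.
\end{theorem}

The last statement concerns all strategies reaching $\nu_n$, optimal or not. Hence the approximation theorem of \cite{BJMP1} has no counterpart for reinsurance strategies.

For the proof, define $\varphi\ge0$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(y)=e^{\gamma y}$. For $K>0$, let $\varphi_K\le\varphi$ agree with $\varphi$ on $(-\infty,K]$ and with its tangent at $K$ on $[K,\infty)$. Set
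\[
 \Phi(Y):=\int_0^T\EE[\varphi(Y_t)]\,dt,\qquad \Phi_K(Y):=\int_0^T\EE[\varphi_K(Y_t)]\,dt .
\]
Among martingales with a given terminal law, $\Phi$ is larger for those that take their risk earlier. We first show that adding a remote atom to the target imposes a lower bound on $\Phi$. We then show that a non-trivial Bass strategy never maximizes $\Phi$.

\subsection{A remote atom as a constraint on the path}

\begin{proposition}\label{prop:atom}
Let Assumption~\ref{ass} hold, and let $Y$ be admissible with $\EE[\varphi(Y_T)]<\infty$. There are compactly supported $\nu_n\in\Rcal$, converging in $\Wcal_2$ to $\Law(Y_T)$, such that any admissible strategies $U^n$ with $U^n_T\sim\nu_n$ satisfy
\begin{equation}\label{eq:atom}
 \lim_{K\to\infty}\liminf_{n\to\infty}\Phi_K(U^n)\ge\Phi(Y).
\end{equation}
\end{proposition}

\begin{proof}
Let $r$ be the retention of $Y$. In the first two steps, we assume that $Y\le L$ for a constant $L>0$. Put $L':=L+cT$ and $I:=[-cT,L']$. By \eqref{eq:speed}, the jumps of $Y$ are at most $L'$, so we may assume that $r\le L'$. We have $z^2\overline\Pi(z)\to0$ because $\sigma^2<\infty$. We also have $zm(z)\to0$, because $m$ is eventually decreasing and integrable at infinity.

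\emph{Step 1: the target.} Let $z>L+L'$ be large. We modify $Y$ so that it jumps to $z$ at the first opportunity and then stays there. The additional compensator $B$ is defined by $B_0=0$ and
\[
 \dot B_t=\int_{d_t}^\infty\big(d_t-r(t,x)\big)\,\Pi(dx),\qquad d_t:=z-Y_{t-}+B_t .
\]
For $B_t\ge0$, the right-hand side is uniformly Lipschitz in $B_t$ and lies between $0$ and $\epsilon_z:=\int_{z-L}^\infty x\,\Pi(dx)$. So there is a unique solution, which is continuous and adapted. Let $\zeta$ be the first time at which $\Delta S_t\ge d_t$, and let $Z$ be the admissible strategy with retention
\[
 \one_{\{t\le\zeta\}}\big(r(t,x)\one_{\{x<d_t\}}+d_t\one_{\{x\ge d_t\}}\big).
\]
Then $Z_t=Y_t-B_t$ for $t<\zeta$, and $Z_t=z$ for $t\ge\zeta$. The law $\nu^z:=\Law(Z_T)$ is supported in $[-cT,L]\cup\{z\}$. As $z\to\infty$,
\begin{equation}\label{eq:close}
 0\le B\le T\epsilon_z\to0,\qquad \PP(\zeta\le T)\le T\,\overline\Pi(z-L)=o(z^{-2}).
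\end{equation}
Hence $Z_T\to Y_T$ in $L^2$.

\emph{Step 2: comparison with other strategies.} Let $U$ be admissible with $U_T\sim\nu^z$. On $\{U_t>L'\}$, \eqref{eq:speed} gives $U_T>L$, so $U_T=z$ and therefore $U_t=\EE[U_T|\Fcal_t]=z$. By right-continuity, the whole path of $U$ lies in $I\cup\{z\}$. It can enter $z$ only through a claim of size at least $z-U_{t-}$. It cannot leave $z$, since it has no negative jumps. By the compensation formula, $p(t):=\PP(U_t=z)$ is absolutely continuous, and for a.e.\ $t$,
\[
 p'(t)\le\EE\big[\overline\Pi(z-U_t);\,U_t\in I\big],\qquad\text{with equality for }U=Z .
\]
Define $\varphi^z$ on $I$ by
\[
 \overline\Pi(z-y)=\overline\Pi(z)+m(z)\,y+|m'(z)|\,\varphi^z(y).
\]
This function and its derivative vanish at $0$, and its second derivative is $m'(z-y)/m'(z)$. Thus $\varphi^z\to\varphi$ uniformly on $I$. Since $U_t$ is centered, $\EE[U_t;U_t\in I]=-zp(t)$. With $\beta:=\overline\Pi(z)+zm(z)$, we obtain
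\[
 p'(t)+\beta p(t)\le\overline\Pi(z)+|m'(z)|\,\EE[\varphi^z(U_t);\,U_t\in I],
\]
again with equality for $Z$. Multiply by $e^{\beta t}$ and integrate. The values $p(0)=0$ and $p(T)=\nu^z(\{z\})$ are the same for $U$ and $Z$, so
\[
 \int_0^Te^{\beta t}\,\EE[\varphi^z(U_t);\,U_t\in I]\,dt\ge\int_0^Te^{\beta t}\,\EE[\varphi^z(Z_t);\,Z_t\in I]\,dt .
\]
As $z\to\infty$, we have $\beta\to0$, and the right-hand side tends to $\Phi(Y)$ by \eqref{eq:close}. The left-hand side is at most $\Phi_{L'}(U)+o(1)$, uniformly in $U$. Therefore
\begin{equation}\label{eq:bounded}
 \liminf_{z\to\infty}\ \inf\{\Phi_{L'}(U):U\text{ admissible},\ U_T\sim\nu^z\}\ge\Phi(Y).
\end{equation}

\emph{Step 3: unbounded strategies.} Let $\rho_n:=\inf\{t:Y_t>n\}\wedge T$, and let $Y^n$ have retention $(r\wedge n)\one_{\{t\le\rho_n\}}$. The process $Y_{\cdot\wedge\rho_n}-Y^n$ is admissible, so $Y^n_t\le Y_{t\wedge\rho_n}+cT$ by \eqref{eq:speed}. As the jumps of $Y^n$ are at most $n$, we get $Y^n\le L_n:=2n+cT$. Dominated convergence gives $Y^n_t\to Y_t$ in $L^2$ for every $t$, and Fatou's lemma gives $\liminf_n\Phi(Y^n)\ge\Phi(Y)$.

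Put $L_n':=L_n+cT$. Applying Step 1 and \eqref{eq:bounded} to $Y^n$, we choose a compactly supported $\nu_n\in\Rcal$ such that
\[
 \Wcal_2(\nu_n,\Law(Y^n_T))\le\frac1{n(1+\varphi'(L_n'))},\qquad \Phi_{L_n'}(U^n)\ge\Phi(Y^n)-\frac1n
\]
for every admissible $U^n$ reaching $\nu_n$. For $K\le L'_n$, the function $f:=\varphi_{L_n'}-\varphi_K$ is convex and $\varphi'(L'_n)$-Lipschitz. It is bounded above by the convex non-decreasing function $\varphi-\varphi_K$. Applying Jensen's inequality first to $U^n$ and then to $Y$, we find
\[
 \EE[f(U^n_t)]\le\int f\,d\nu_n\le\frac1n+\EE[(\varphi-\varphi_K)(Y^n_T)]\le\frac1n+\EE[(\varphi-\varphi_K)(Y_T+cT)].
\]
Consequently,
\[
 \liminf_{n\to\infty}\Phi_K(U^n)\ge\Phi(Y)-T\,\EE[(\varphi-\varphi_K)(Y_T+cT)].
\]
The last term vanishes as $K\to\infty$, because $\varphi(Y_T+cT)$ is integrable.
\end{proof}

\subsection{Taking risk earlier than the Bass strategy}

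The terminal value of a Bass strategy does not depend on the order of the claims. We can therefore bias the order of two claims without changing the terminal law. The first claim then carries information about the second, so that part of the risk is realized earlier.

\begin{proposition}\label{prop:early}
Let Assumption~\ref{ass} hold, and let $\nu\in\Acal\setminus\{\delta_0,\mu\}$ satisfy $\int\varphi\,d\nu<\infty$. Then there is an admissible $Y$ with $Y_T\sim\nu$ and $\Phi(Y)>\Phi(\hat Y)$.
\end{proposition}

\begin{proof}
We use the notation of Theorem~\ref{thm:bass}.

\emph{Step 1: room in the jump constraint.} Neither $F(y)$ nor $y-F(y)$ is constant on $[0,\infty)$. Hence there are $w>0$ and $b>6w$ with $0<F(b)-F(6w)<b-6w$.

There is also $\kappa>0$ such that, for all $u\in[T/2,T]$, the law of $S_u$ dominates $\kappa$ times Lebesgue measure on $[w,b]$. Indeed, consider the event that exactly one claim exceeds $w/2$ and the others sum to at most $w/2$. It shows that one can take
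\[
 \kappa=\tfrac T2\,e^{-T\overline\Pi(w/2)}\,\PP(S_T\le w/2)\min_{[w/2,b]}m .
\]
This is positive, because a subordinator without drift is arbitrarily small with positive probability.

For $t\le T/2$ and a.e.\ $y\in[0,5w]$, it follows that
\[
 F_t'(y)=\EE[F'(y+S_{T-t})]\ge\kappa\big(F(b)-F(6w)\big).
\]
The same argument applies to $1-F_t'$. So $\eta\le F_t'\le1-\eta$ a.e.\ on $[0,5w]$, for some $\eta>0$. Since $0\le F'_t\le1$ elsewhere,
\begin{equation}\label{eq:slack}
 \eta(x\wedge w)\le F_t(y+x)-F_t(y)\le x-\eta(x\wedge w),\qquad t\le T/2,\ \ 0\le y\le4w,\ \ x\ge0 .
\end{equation}

\emph{Step 2: two martingales with terminal law $\nu$.} Let $\Lambda:=[w,w+\delta]$ and $\lambda:=\Pi(\Lambda)$, where $\delta\in(0,w]$ is so small that
\begin{equation}\label{eq:delta}
 2\lambda Tw+\delta\le\eta w .
\end{equation}
Let $\pi:=\Pi|_\Lambda/\lambda$. Split $\Lambda$, from left to right, into intervals $\Lambda_0,\Lambda_1,\Lambda_2$ of equal $\pi$-mass. For $x\in\Lambda_i$ and $x'\in\Lambda_j$, let $k(x,x')\in\{-1,0,1\}$ be congruent to $j-i$ modulo $3$. Then $k$ is antisymmetric and $\int k(x,x')\,\pi(dx')=0$.

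Let $(\tau_i,\xi_i)_{i\ge1}$ be the times and sizes of the claims with size in $\Lambda$. Let $S^\circ$ be the cumulative sum of all other claims, which is independent of them. Put
\[
 \chi(t,y):=\one_{\{t\le T/2\}}(1-y/w)_+,\qquad \chi^*:=\chi(\tau_2,S^\circ_{\tau_2}).
\]
Let $\xi_2^\pm$ be the image of $\xi_2$ under the monotone map from $\pi$ to the probability measure $(1\pm\chi^*k(\xi_1,\cdot))\pi$. Define the adapted processes
\[
 S^\pm_t:=S_t+(\xi_2^\pm-\xi_2)\one_{\{t\ge\tau_2\}},\qquad Y^\pm_t:=\EE[F(S^\pm_T)\,|\,\Fcal_t].
\]
Let $\Gcal$ be generated by $S^\circ$, all the $\tau_i$, and $(\xi_i)_{i\ge3}$. Given $\Gcal$, the pair $(\xi_1,\xi_2^\pm)$ has density $1\pm\chi^*k$ with respect to $\pi\otimes\pi$. By antisymmetry, its sum has the same conditional law as $\xi_1+\xi_2$. Hence, for each $t$,
\begin{equation}\label{eq:samelaw}
 \Law(S^\pm_t\,|\,\Gcal)=\Law(S_t\,|\,\Gcal).
\end{equation}
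In particular, $Y_T^\pm\sim\nu$. We use \eqref{eq:samelaw} before $\tau_1$, condition on $\tau_2$ between $\tau_1$ and $\tau_2$, and use independence of increments after $\tau_2$. This gives
\begin{equation}\label{eq:Ypm}
 Y^\pm_t=\begin{cases}
 \hat Y_t,& t<\tau_1,\\
 \hat Y_t\pm G_t(\xi_1,S^\circ_t),&\tau_1\le t<\tau_2,\\
 F_t(S^\pm_t),&t\ge\tau_2,
 \end{cases}
\end{equation}
where
\begin{align*}
 G_t(x,y)&:=\int_t^T\lambda e^{-\lambda(u-t)}\,\EE\big[g_u(x,y+S^\circ_{u-t})\big]\,du,\\
 g_u(x,y)&:=\chi(u,y)\int k(x,x')\,F_u(x+x'+y)\,\pi(dx').
\end{align*}

\emph{Step 3: admissibility.} The integral in the definition of $g_u$ is $1$-Lipschitz in $y$ and is at most $\delta\le w$ in absolute value. So $g_u(x,\cdot)$ is $2$-Lipschitz on $[0,\infty)$, and $G_t(x,\cdot)$ is $2\lambda T$-Lipschitz. Moreover, $G_t(x,y)=0$ if $y\ge w$ or $t\ge T/2$, and hence $|G|\le2\lambda Tw$. Both $F_t$ and $G_t$ are continuous in $t$, so \eqref{eq:Ypm} is c\`adl\`ag and jumps only at claim times.

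Consider a claim of size $x$ at time $t$. If $t\notin[\tau_1,\tau_2]$, or $t>T/2$, or $S^\circ_{t-}\ge w$, then $\Delta Y_t^\pm$ is an increment of $F_t$ over an interval of length $x$. It thus lies in $[0,x]$. In the remaining case, $S_{t-}\le3w$ and
\[
 |\Delta Y^\pm_t-\Delta\hat Y_t|\le\begin{cases}2\lambda T(x\wedge w),&\tau_1<t<\tau_2,\\ 2\lambda Tw+\delta,&t\in\{\tau_1,\tau_2\}.\end{cases}
\]
At $\tau_1$ and $\tau_2$ we have $x\ge w$, so both bounds are at most $\eta(x\wedge w)$ by \eqref{eq:delta}. Now \eqref{eq:slack} gives $0\le\Delta Y_t^\pm\le x$. Hence $Y^+$ and $Y^-$ are admissible.

\emph{Step 4: strict improvement.} By \eqref{eq:samelaw}, the variables $Y_t^\pm$ and $\hat Y_t$ have the same law on the event $\{t\ge\tau_2\}\in\Gcal$. Writing $G_t$ for $G_t(\xi_1,S_t^\circ)$, we get from \eqref{eq:Ypm} that
\[
 \Phi(Y^+)+\Phi(Y^-)-2\Phi(\hat Y)=\int_0^T\EE\big[\varphi(\hat Y_t+G_t)+\varphi(\hat Y_t-G_t)-2\varphi(\hat Y_t);\,\tau_1\le t<\tau_2\big]\,dt .
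\]
All terms are finite by Jensen's inequality. The expression inside the expectation is non-negative, and it is positive wherever $G_t\ne0$.

For $x\in\Lambda_0$, we have $k(x,\cdot)=\one_{\Lambda_1}-\one_{\Lambda_2}$. For $u\le T/2$, the function $F_u$ is strictly increasing on $[0,5w]$. Thus $g_u(x,y)<0$ if $u\le T/2$ and $y<w$, and $g_u(x,y)=0$ otherwise. It follows that $G_t(x,y)<0$ for $x\in\Lambda_0$, $t<T/2$ and $y<w$. The event $\{\tau_1\le t<\tau_2,\ \xi_1\in\Lambda_0,\ S_t^\circ<w\}$ has positive probability for each $t>0$. So the integral is positive, and one of $Y^+$ and $Y^-$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The outer bounds in \eqref{eq:bounds} coincide at $W=0$ and at $W=\sigma\sqrt T$. This proves continuity at $\mu$ and at $\delta_0$.

For any other $\nu$ as in the statement, take $Y$ from Proposition~\ref{prop:early} and the corresponding $\nu_n$ from Proposition~\ref{prop:atom}. Let $U^n$ be admissible with $U^n_T\sim\nu_n$. Suppose that $U^n_T\to\hat Y_T$ in $L^2$ along a subsequence. Along it, $U^n_t\to\hat Y_t$ in $L^2$, uniformly in $t$. Since $\varphi_K$ is Lipschitz on $[-cT,\infty)$, we get
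\[
 \Phi_K(U^n)\to\Phi_K(\hat Y)\le\Phi(\hat Y)<\Phi(Y)\qquad\text{for every }K .
\]
This contradicts \eqref{eq:atom}. As the $U^n$ were arbitrary, for all large $n$ the strategies reaching $\nu_n$ stay at a fixed positive distance from $\hat Y$.

Next, $\liminf_nV(\nu_n)\ge\Wcal_2^2(\mu,\nu)=V(\nu)$ by \eqref{eq:bounds}. If equality held, we could choose $U^n$ with $C(U^n)\to\Wcal_2^2(\mu,\nu)$ along a subsequence. The laws of $(X_T,U^n_T)$ are relatively compact in $\Wcal_2$, and every limit point along this subsequence would be an optimal coupling of $\mu$ and $\nu$. On the line, the monotone coupling is the only optimal one for the quadratic cost \cite[Theorem 2.9]{San}. Here it is $\Law(X_T,F(X_T+cT))$. Integrating the continuous function $|y-F(x+cT)|^2$, which has quadratic growth, would give $\|U^n_T-\hat Y_T\|\to0$, and we have just excluded this. Hence $\liminf_nV(\nu_n)>V(\nu)$. Discarding finitely many $n$ completes the proof.
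\end{proof}

\begin{remark}[The moment condition]
For $\gamma>0$, Assumption~\ref{ass} implies that $S_T$ has exponential moments of all orders below $\gamma$. So Theorem~\ref{thm:main} covers the quota-share laws $\Law(aX_T)$ with $0<a<1$. It also covers the non-trivial stop-loss laws, which are bounded. We do not know whether the moment condition can be dropped in general. For exponential claims, the laws $\mu_s$ with $0<s<T$ violate it, and they are still points of discontinuity by Theorem~\ref{thm:threshold}.
\end{remark}

\subsection{Variance constraint}

Under an upper bound on the variance, the optimal contract is a quota share \cite[Section 4.1]{AGMP}. For Lomax claims, Proposition~\ref{prop:atom} shows that the relative size of the jump at this optimizer is unbounded as the retention rate tends to one.

\begin{proposition}
Let $\overline\Pi(x)=(1+x)^{-\alpha}$ with $\alpha>2$, and let $\nu=\Law(aX_T)$ with $0<a<1$, so that $V(\nu)=\sigma^2T(1-a)^2$. There are $\nu_n\in\Rcal$ with $\Wcal_2(\nu_n,\nu)\to0$ and
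\[
 \liminf_{n\to\infty}V(\nu_n)\ge\frac{\sigma^2T(1-a)}{9\alpha}.
\]
\end{proposition}

\begin{proof}
The function $\kappa(y):=T\,\overline\Pi(y/a)/\overline\Pi(y)$ decreases strictly from $T$ to $a^\alpha T$. Let $Y$ be the excess-of-loss strategy with retention $x\wedge d(t)$, where $d(t):=\sup\{y:\kappa(y)>t\}\in(0,\infty]$ for $t<T$. Its retained claims form a Poisson point process, and the expected number of them above $y$ is $\kappa(y)\overline\Pi(y)=T\,\overline\Pi(y/a)$. Hence $Y_T\sim\nu$. This strategy cedes nothing before time $T-h$, where $h:=T(1-a^\alpha)\le\alpha T(1-a)$.

For an admissible $U$ with retention $r$, put $D_U(t):=\sigma^2-\EE\int r(t,x)^2\,\Pi(dx)\ge0$. Here $\varphi(y)=y^2/2$, so the It\^o isometry and the triangle inequality give
\[
 2\Phi(U)=\int_0^T(T-t)(\sigma^2-D_U)\,dt,\qquad C(U)\ge\int_0^T\big(\sigma-\sqrt{\sigma^2-D_U}\big)^2dt\ge\int_0^T\frac{D_U^2}{4\sigma^2}\,dt .
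\]
Take $\nu_n$ from Proposition~\ref{prop:atom} and any admissible $U^n$ reaching $\nu_n$. Then $\int_0^T D_{U^n}\,dt\to\Delta:=\sigma^2T(1-a^2)$. Since $\Phi\ge\Phi_K$, \eqref{eq:atom} gives
\[
 \limsup_{n\to\infty}\int_0^T(T-t)D_{U^n}\,dt\le\int_0^T(T-t)D_Y\,dt\le h\Delta .
\]
The weight $\omega(t):=(1-\frac{T-t}{3h})_+$ therefore satisfies $\liminf_n\int_0^T\omega D_{U^n}\,dt\ge2\Delta/3$, while $\int_0^T\omega^2dt\le h$. By the Cauchy--Schwarz inequality,
\[
 \liminf_{n\to\infty}C(U^n)\ge\frac{\Delta^2}{9\sigma^2h}\ge\frac{\sigma^2T(1-a)}{9\alpha}.\qedhere
\]
\end{proof}

\end{document}
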